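# Sharp error rates for reconstructed multi-agent dynamics with unobserved pairings and nonlocal diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well a system of $N$ agents in $\mathbb R^d$ with random binary interactions is reproduced by a simulation that uses learned kernels and knows neither the true pairings nor the true noise. The a priori estimate of Albi, Alla and Calzola for this problem has a constant exponential in $N$, and terms of order one for the unknown pairings and noise. We remove both terms and make the constant independent of $N$. For every $q\in[1,2]$, the $q$-Wasserstein distance between the observed and simulated configurations is bounded by the kernel error plus $N^{-1/\max(d,2q)}$, with an arbitrarily small loss in the exponent in some low-dimensional cases. This exponent is optimal, and the bound is uniform in the time step. The diffusion may be nonlocal and degenerate, and the learned kernels may be irregular and depend on the data. For shared noise we also prove a two-sided bound on the error between labelled trajectories.

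## 1 Introduction

Random binary interactions are a standard model for opinion formation and other collective phenomena [19]. The interaction laws are rarely known, and a growing literature, starting from [2], infers them from observed trajectories. A learned law is useful if simulating it reproduces the system. Estimates of this kind are available for all-to-all interactions [16] and for mean-field equations [4].

Albi, Alla and Calzola [1] consider the harder situation in which each agent meets one unobserved partner per time step, and the partner affects both drift and diffusion. If the true and reconstructed states $X^n,\widetilde X^n\in\mathbb R^{dN}$ are driven by the same noise, their Theorem 4.1 gives
$$\max_n\mathbb E\|X^n-\widetilde X^n\|^2\le(\delta_P^2+\delta_D^2+\eta_S^2)\,\widehat C_2\big(e^{\widehat C_1T}-1\big).\tag{1.1}$$
Here $\delta_P,\delta_D$ are the uniform kernel errors, and $\eta_S$ is the largest operator-norm distance between the true and simulated pairing matrices. The constant $\widehat C_1$ grows linearly in $N$. A single wrong partner gives $\eta_S\ge\sqrt2$, and independent noise adds a further term of order one. Hence (1.1) does not explain the small Wasserstein errors observed in [1]. The authors propose distributional estimates as a further direction, and point to degenerate and nonlocal diffusion as the difficulty.

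Existing particle estimates do not cover this case. The analyses of the random batch method in [14, 15] concern additive noise. When the interaction enters the diffusion, the mean-square bounds in [8, 13] do not vanish at fixed batch size. Borghi and Pareschi [3] obtain the optimal $W_1$ rate for Nanbu's scheme with Lipschitz collisions, but their constant is exponential in the number of collisions per agent, which here is $T/\Delta t$. They use the optimal-transport coupling of Fournier and Mischler [11]. Cortez and Fontbona [7] adapted this coupling to symmetric collisions, and Carrillo, Huang and Li [5] use a coupling of this type for a Landau scheme with random perfect matchings.

In this work we prove that the reconstruction error is bounded by the kernel error plus a sampling term, uniformly in $N$ and $\Delta t$. The sampling term has the same exponent as for $N$ independent points [10]. The main obstacle is that $W_2$ is stable under the dynamics but has a slow sampling rate, while $W_1$ has a fast sampling rate but does not control a degenerate diffusion coefficient. We use an intermediate distance, built from Marton's weak transport cost [12, 17], and show that it has both properties.

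Section 2 describes the model, and Section 3 introduces the weak distance. The error estimates are stated in Section 4. Section 5 shows by examples that they are sharp, and Section 6 concludes. The proofs are in the appendices.

## 2 Binary interaction model and kinetic description

### 2.1 Particle dynamics

Let $N\ge4$ be even, $h=\Delta t\in(0,1]$ and $Mh\le T$. Given scalar kernels $P,D$ on $\mathbb R^d\times\mathbb R^d$, put
$$b(x,y)=P(x,y)(y-x),\qquad \Gamma(x;y,\xi)=h\,b(x,y)+\sqrt h\,D(x,y)\,\xi .$$
Let $\Omega\subseteq\mathbb R^d$ be closed and convex, and let $\Pi$ be the projection onto $\Omega$. The agents evolve by
$$x_i^{n+1}=\Pi\big(x_i^n+\Gamma(x_i^n;x^n_{j_n(i)},\xi_i^n)\big),\qquad 0\le n<M.\tag{2.1}$$
The $j_n$ are uniform perfect matchings of $\{1,\dots,N\}$, the $\xi_i^n$ have the standard Gaussian law $\gamma$, and all of them are independent. We write $X^n=(x_i^n)_i$ and $\mu^n=\frac1N\sum_i\delta_{x_i^n}$.

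The choice $\Omega=\mathbb R^d$ is the model of [1]. Estimate (1.1) assumes that the trajectories stay in a box, and such trajectories also solve (2.1) with $\Omega$ equal to that box.

**Assumption (H).** The maps $b$ and $D$ are $L$-Lipschitz in each variable, $|D(0,0)|\le L$, and the initial states $x_i^0\in\Omega$ are deterministic with $|x_i^0|\le L$.

No lower bound on $|D|$ is imposed. Kernels given only on $\Omega^2$ are extended by composition with $\Pi$, and bounded random initial data are covered by conditioning. Constants $C,c>0$ depend only on $d,L,T$, on the exponents introduced below, and on $\operatorname{diam}\Omega$ when $\Omega$ is assumed bounded. They never depend on $N$ or $h$.

### 2.2 Discrete kinetic equation

Let $f^0=\mu^0$, and let $f^{n+1}$ be the law of $\Pi(x+\Gamma(x;y,\xi))$ when $(x,y,\xi)\sim f^n\otimes f^n\otimes\gamma$. Since $\Pi$ is 1-Lipschitz and the coefficients grow linearly, the usual moment estimate for Euler schemes gives
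$$\max_{i,\,n\le M}\Big(\mathbb E|x_i^n|^m+\int|x|^m\,df^n\Big)\le C_m\qquad(m\ge1).\tag{2.2}$$

## 3 Sampling error in a weak transport distance

Take $d=1$ and $D(x,y)=|x-y|$. The populations $\delta_0$ and $(1-\theta)\delta_0+\theta\delta_1$ are at $W_1$ distance $\theta$, yet the noise amplitudes they induce at $x=0$ differ by $\sqrt\theta$. A stable distance must therefore charge more for moving mass into an empty region.

Fix $q\in[1,2]$ and put $p=2/q$. For a random vector $Z$ and a $\sigma$-field $\mathcal A$, define the norm
$$\|Z\|_{\mathcal A}=\Big(\mathbb E\big[\mathbb E(|Z|^q\mid\mathcal A)^p\big]\Big)^{1/2}.$$
A list of variables and $\sigma$-fields in the subscript stands for the $\sigma$-field they generate. By Jensen's inequality,
$$\|Z\|_{L^q}\le\|Z\|_{\mathcal A}\le\|Z\|_{\mathcal A'}\le\|Z\|_{L^2}\qquad(\mathcal A\subseteq\mathcal A').\tag{3.1}$$
For probability measures with finite second moments, set
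$$\mathcal W(\mu,\nu)=\inf_{U\sim\mu,\ V\sim\nu}\max\big(\|U-V\|_U,\ \|U-V\|_V\big).$$
This is a two-sided form of the costs in [12, 17]. By (3.1), $W_q\le\mathcal W\le W_2$.

**Proposition 3.1.** *Assume (H). Let $q\in[1,2]$, $r\in(2,\infty]$ and $s$ satisfy*
$$q>\frac{2d}{d+2},\qquad\frac2s=\frac1q-\frac1r,\qquad\frac1r+\frac1s\le\frac12,\qquad s\ne d,\tag{3.2}$$
*with $r<\infty$ unless $\Omega$ is bounded. Then*
$$\max_{n\le M}\mathbb E\,\mathcal W(\mu^n,f^n)^2\le C\varepsilon^2,\qquad \varepsilon:=N^{-1/\max(d,s)}.$$

The proof is in Appendix B. Its central step shows that changing the law of the partner by $w$ in $\mathcal W$ changes one interaction by two terms. The first has size $hw$ in the weak norms. The second is nearly centered and has variance of order $hw^2$. Both can be summed over $T/h$ steps.

## 4 A priori error estimates for the reconstructed dynamics

Let $\widehat b=\widehat P(x,y)(y-x)$ and $\widehat D$ be measurable with at most linear growth. Let $\widetilde X^n$ solve (2.1) from $X^0$ with these kernels, pairings $\hat\jmath_n$ and noise $\tilde\xi^n$. Its empirical measure is $\tilde\mu^n$.

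For a kernel $F$, write $F_{ij}^n=F(\tilde x_i^n,\tilde x_j^n)$. Let $\operatorname{av}_j$ and $\operatorname{var}_j$ denote the mean and total variance over $j$ uniform in $\{1,\dots,N\}\setminus\{i\}$. We measure the kernel error by
$$\mathcal E^2=\frac hN\sum_{n<M}\sum_i\mathbb E\Big[\big|\operatorname{av}_j(b-\widehat b)_{ij}^n\big|^2+h\operatorname{av}_j\big|(b-\widehat b)_{ij}^n\big|^2+\operatorname{av}_j\big|(D-\widehat D)_{ij}^n\big|^2\Big].$$
If $R=\operatorname{diam}\Omega<\infty$ and $\delta_P,\delta_D$ are the uniform errors on $\Omega^2$, then $\mathcal E^2\le T(2R^2\delta_P^2+\delta_D^2)$.

Our main result concerns the simulation as it is run in practice, with fresh pairings and fresh noise.

**Theorem 4.1.** *Assume (H). The kernels $\widehat P,\widehat D$ may be random and may depend on the whole trajectory $X$. Suppose that $(\hat\jmath,\tilde\xi)$ has the law of $(j,\xi)$ and is independent of $(X,\widehat P,\widehat D)$. Let $q\in[1,2]$ and $\alpha_*=1/\max(d,2q)$. Then, for every $\alpha<\alpha_*$,*
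$$\max_{0\le n\le M}\mathbb E\,W_q(\mu^n,\tilde\mu^n)^2\le C\big(\mathcal E^2+N^{-2\alpha}\big).\tag{4.1}$$
*One may take $\alpha=\alpha_*$ if $d>2q$, or if $d<2q$ and $\Omega$ is bounded.*

**Remark 1.** For $q=2$ we have $W_2(\mu^n,\tilde\mu^n)^2=\min_\pi\frac1N\sum_i|x_i^n-\tilde x^n_{\pi(i)}|^2$. This is the error in (1.1), per agent and up to relabelling. For $q=1$ we obtain the indicator used in the experiments of [1]. On a bounded domain,
$$\max_n\mathbb E\,W_1(\mu^n,\tilde\mu^n)\le C(\delta_P+\delta_D)+C\begin{cases}N^{-1/2},&d=1,\\ N^{-1/2+\eta},&d=2,\text{ for any }\eta>0,\\ N^{-1/d},&d\ge3.\end{cases}$$

The second result keeps the labels and the shared noise of (1.1). Its proof is an elementary energy estimate, in which the centering of the random drift is used as in [15].

**Theorem 4.2.** *Assume (H). Let $\widehat P,\widehat D$ be deterministic, let $\tilde\xi=\xi$, and put $u^*=\max_{n\le M}\frac1N\mathbb E\|X^n-\widetilde X^n\|^2$.*

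*(i) Let $\Omega$ be bounded, and let $j_n,\hat\jmath_n$ be arbitrary permutations, jointly independent of the noise. Then*
$$u^*\le C(\delta_P^2+\delta_D^2+\vartheta),\qquad\vartheta=\max_n\frac1N\sum_i\mathbb P\big(j_n(i)\ne\hat\jmath_n(i)\big).$$

*(ii) Let $\hat\jmath$ be a copy of the uniform matchings $j$, independent of $(j,\xi)$, and put*
$$\mathcal V=\frac hN\sum_{n<M}\sum_i\mathbb E\big[h\operatorname{var}_jb_{ij}^n+\operatorname{var}_jD_{ij}^n\big].$$
*Then $u^*\le C(\mathcal E^2+\mathcal V)$. If $\Omega=\mathbb R^d$, then also $u^*\ge c\mathcal V-C\mathcal E^2$.*

Both theorems are proved in Appendix A.

**Remark 2.** Since $\vartheta\le\frac12\mathbb E\eta_S^2$, part (i) recovers (1.1) with a constant linear in $N$. If $D$ does not depend on the partner and $b$ is bounded on $\Omega^2$, part (ii) replaces $\eta_S^2$ by $\Delta t$. For nonlocal diffusion the labelled error can stay of order one even with exact kernels (Test 3). The relabelling in Theorem 4.1 is therefore necessary.

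## 5 Sharpness tests

The following examples are analytic, and $Mh=1$ in each. Tests 1 and 2 together show that $\alpha_*$ cannot be increased for any $d$ and $q$.

**Test 1: pure diffusion.** Take $\Omega=\mathbb R^d$, $X^0=0$, $P=\widehat P=0$, $D=1$ and $\widehat D=1+\delta$ with $\delta\ge0$. Then $\mathcal E=\delta$, and the final configurations are independent Gaussian samples. Testing with $|x|$ gives $\mathbb EW_1(\mu^M,\tilde\mu^M)\ge c\delta$. Testing with one coordinate gives the lower bound $cN^{-1/2}$. The Gaussian density is bounded, so each $x_i^M$ is at distance at least $cN^{-1/d}$ from all the $\tilde x_k^M$ with probability at least $1/2$. Hence, for every $M$,
$$\mathbb EW_1(\mu^M,\tilde\mu^M)\ge c\big(\mathcal E+N^{-1/\max(d,2)}\big).$$

**Test 2: pure compromise.** Take $h=1$, $P=\widehat P=1/2$ and $D=\widehat D=0$. Place half of the agents at each end of a unit segment. After one step the midpoint carries mass $2K/N$, where $K$ is the number of mixed pairs.

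Equivalently, we may fix the matching and assign the two ends by fair coins conditioned on balance. Thus $K$ is the middle count of a trinomial law with parameters $(N/2;\frac14,\frac12,\frac14)$, conditioned on equal outer counts. By Stirling's formula, each trinomial probability is at most $C/N$, and the conditioning event has probability at least $c/\sqrt N$. So $\max_k\mathbb P(K=k)\le C/\sqrt N$, and $|K-\widetilde K|\ge c\sqrt N$ with probability at least $1/2$. It follows that $\mathbb EW_q(\mu^1,\tilde\mu^1)\ge cN^{-1/(2q)}$.

**Test 3: nonlocal diffusion.** Take $\Omega=\mathbb R$, $P=\widehat P=0$, $D=\widehat D=|x-y|$, and the initial data of Test 2. The quantity $(\frac1N\sum_i\operatorname{var}_jD_{ij}^n)^{1/2}$ is at least $\sqrt2/3$ at $n=0$, and it is $2N^{-1/2}$-Lipschitz in $\widetilde X^n$. Since $\mathbb E\|\widetilde X^n-X^0\|^2\le CNnh$, we get $\mathcal V\ge c$. Theorem 4.2(ii) gives $u^*\ge c$ for all $N$ and $M$, whereas the error in (4.1) tends to zero as $N\to\infty$.

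## 6 Conclusions

Unknown pairings and unknown noise cost only a sampling error. Its exponent is the optimal one, uniformly in the time step and without ellipticity. We have not determined the exact order when $d=2q$, or when $d<2q$ and $\Omega$ is unbounded; there the bound loses an arbitrarily small power of $N$. As in (1.1), the true kernels are Lipschitz and the noise is Gaussian with scalar amplitude. Discontinuous true kernels and matrix-valued diffusion are not covered.

## Appendix A. Proof of Theorems 4.1 and 4.2

**Energy estimate.** Suppose that the kernels are deterministic and the noise is shared. Let $e^n=X^n-\widetilde X^n$ and $u_n=\frac1N\mathbb E\|e^n\|^2$. At step $n$, put
$$\mathsf A_i=b(x_i,x_{j(i)})-\widehat b(\tilde x_i,\tilde x_{\hat\jmath(i)}),\qquad a_i=b(\tilde x_i,\tilde x_{j(i)})-\widehat b(\tilde x_i,\tilde x_{\hat\jmath(i)}),$$
and define $\mathsf G_i,g_i$ in the same way from $D,\widehat D$. Since $j$ is a permutation, $\|\mathsf A-a\|$ and $\|\mathsf G-g\|$ are at most $2L\|e^n\|$. Integrating over the noise gives
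$$u_{n+1}-u_n\le\frac hN\,\mathbb E\big[2\langle e^n,\mathsf A\rangle+h\|\mathsf A\|^2+d\|\mathsf G\|^2\big],$$
with equality if $\Omega=\mathbb R^d$.

Let $\bar a$ be the conditional mean of $a$ given all earlier steps, so that $\mathbb E\langle e^n,a\rangle=\mathbb E\langle e^n,\bar a\rangle$. Set $\bar v_n=\frac1N\mathbb E\|\bar a\|^2$ and $v_n=\frac1N\mathbb E[h\|a\|^2+\|g\|^2]$. By Young's inequality, the right side above lies between $h(\frac12v_n-\bar v_n-Cu_n)$ and $Ch(u_n+\bar v_n+v_n)$. Grönwall's lemma and summation give
$$u^*\le C\sum_{n<M}h(\bar v_n+v_n),\qquad\text{and}\qquad\sum_{n<M}hv_n\le Cu^*+2\sum_{n<M}h\bar v_n\ \text{ if }\Omega=\mathbb R^d.\tag{A.1}$$

**Proof of Theorem 4.2.** For (i), insert $|a_i|+|g_i|\le R\delta_P+\delta_D+2LR\,\mathbf 1_{j(i)\ne\hat\jmath(i)}$ in (A.1).

For (ii), write $a_i=(b-\widehat b)^n_{i\hat\jmath(i)}+[b^n_{ij(i)}-b^n_{i\hat\jmath(i)}]$, and likewise for $g_i$. Given the past, the bracket is centered and has second moment $2\operatorname{var}_jb_{ij}^n$. Therefore
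$$\sum_n h\bar v_n\le\mathcal E^2,\qquad \mathcal V-\mathcal E^2\le\sum_n hv_n\le4\mathcal V+2\mathcal E^2,$$
and (A.1) gives both bounds. ∎

**Proof of Theorem 4.1.** Let $\bar X$ solve (2.1) with the true kernels, driven by $(\hat\jmath,\tilde\xi)$, and let $\bar\mu^n$ be its empirical measure. Then $\bar X$ has the law of $X$, and
$$W_q(\mu^n,\tilde\mu^n)\le W_q(\mu^n,f^n)+W_q(f^n,\bar\mu^n)+N^{-1/2}\|\bar X^n-\widetilde X^n\|.$$
Condition on the learned kernels and apply (A.1) to $\bar X$ and $\widetilde X$, which have equal pairings. This bounds the mean square of the last term by $C\mathcal E^2$.

The other two terms are bounded by Proposition 3.1, provided that (3.2) holds with $\alpha\le1/\max(d,s)$. Since $W_q$ increases with $q$, we may first raise $q$. The third condition in (3.2) is equivalent to $1/q+1/r\le1$. There are three cases.

- If $d>2q$, then $1<\frac{2d}{d+2}<\min(2,\frac d2)$. Raise $q$ if necessary so that $\frac{2d}{d+2}<q<\frac d2$, and take $r$ large. Then $s<d$.
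- If $d<2q$ and $\Omega$ is bounded, take $r=\infty$ and $s=2q$.
- Otherwise $d\le2q$ and $\alpha<1/(2q)$. Raise $q$ slightly if $q=1$, and take $r$ large. Then $s$ is slightly larger than $2q$.

In the last two cases $q>\frac{2d}{d+2}$ holds because $q\ge1$ for $d=1$, $q>1$ for $d=2$, and $q\ge d/2$ for $d\ge3$. ∎

## Appendix B. Proof of Proposition 3.1

Throughout, (3.2) holds. In particular $s\ge2$ and $\varepsilon\ge N^{-1/2}$. We use two published results.

- **Peyre [18, Theorem 1].** For probability measures on $\mathbb R^d$,
$$W_2(\mu,\nu)\le2\sup\Big\{\Big|\int\varphi\,d(\nu-\mu)\Big|:\ \varphi\in C^1,\ \int|\nabla\varphi|^2d\mu\le1\Big\}.$$
- **Chevallier [6, Theorem III.2].** Every probability measure on $[-1,1]^d$ is the average of $N$ probability measures, the $a$-th of which is supported in a set of diameter at most $4a^{-1/d}$ in the maximum norm.

To handle unbounded domains, define $\Psi:\mathbb R^d\to(0,1)^d$ by applying $t\mapsto\frac12+\frac1\pi\arctan t$ to each coordinate. With $\langle x\rangle=(1+|x|^2)^{1/2}$, the subtraction formula for the sine gives
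$$|x-y|\le\pi\langle x\rangle\langle y\rangle\,|\Psi(x)-\Psi(y)|.\tag{B.1}$$

### Properties of the weak distance

**Lemma B.1.**

*(a) $\mathcal W$ satisfies the triangle inequality.*

*(b) $\mathcal W(\mu,\nu)\le4\,\mathcal W(\frac12(\mu+\nu),\nu)$.*

*(c) Let $\mathcal A\subseteq\mathcal G$, and let $\mathcal H$ be independent of $\mathcal G$. If $Y$ is $\mathcal G$-measurable and $\mathbb E(|Z|^2\mid\mathcal G)\le|Y|^2$, then $\|Z\|_{\mathcal A,\mathcal H}\le\|Y\|_{\mathcal A}$.*

*Proof.* (a) Glue couplings $(U,V)$ and $(V,V')$ so that $U$ and $V'$ are independent given $V$. Then $\|V-V'\|_U\le\|V-V'\|_{U,V}=\|V-V'\|_V$, and symmetrically $\|U-V\|_{V'}\le\|U-V\|_V$. Now use the triangle inequality for each norm.

(b) Given a coupling $(U,V)$, toss an independent fair coin and replace $V$ by $U$ on tails. Conditioning also on the coin shows that $\mathcal W(\mu,\frac12(\mu+\nu))\le2^{-1/2}\mathcal W(\mu,\nu)$. Apply (a) and $(1-2^{-1/2})^{-1}<4$.

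(c) The case $p=1$ is immediate. Otherwise let $p'$ be the conjugate exponent, and let $g\ge0$ be $\mathcal A\vee\mathcal H$-measurable. Then $\mathbb E(g^{p'}\mid\mathcal G)$ is $\mathcal A$-measurable. Two uses of Hölder's inequality give
$$\mathbb E[g|Z|^q]\le\mathbb E\big[\mathbb E(g^{p'}\mid\mathcal G)^{1/p'}|Y|^q\big]\le\|g\|_{L^{p'}}\|Y\|_{\mathcal A}^q.$$
The claim follows by duality. ∎

The next lemma adapts the dyadic coupling of [9, 10] to $\mathcal W$.

**Lemma B.2.** *Let $f=f^n$. Let $\rho$ be a random probability measure with $\rho\ge f/2$, $\mathbb E\rho=f$, and $\operatorname{Var}\rho(Q)\le f(Q)/N$ for all Borel sets $Q$. Then $\mathbb E\,\mathcal W(\rho,f)^2\le C\varepsilon^2$.*

*Proof.* The cells of level $l$ are the preimages under $\Psi$ of the dyadic cubes of side $2^{-l}$; we discard $f$-null cells. Put $g_l=\rho(Q)/f(Q)$ on each such cell $Q$, and $\rho_l=g_lf$. Then
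$$\rho_0=f,\qquad \mathbb E\rho_l=f,\qquad g_l\ge\tfrac12,\qquad \mathbb E\int(g_l-1)^2df\le 2^{ld}/N.$$

The measures $\rho_l$ and $\rho_{l+1}$ give equal mass to each cell of level $l$. Given $\rho$, couple $U\sim\rho_l$ and $V\sim\rho_{l+1}$ by fixing their common mass and moving the rest within these cells. Let $\theta=\mathbb P(U\ne V\mid\rho,U)$, which is the value of $(g_l-g_{l+1})_+/g_l$ at $U$. Then
$$\mathbb E\theta^2\le2\,\mathbb E\int(g_l-g_{l+1})^2df\le C2^{ld}/N.$$

By (B.1), $|U-V|\le C2^{-l}Z\,\mathbf 1_{U\ne V}$ with $Z=\langle U\rangle\langle V\rangle$. Unconditionally $U$ and $V$ have law $f$, so $\|Z\|_{L^r}\le C$ by (2.2), or by boundedness of $\Omega$ if $r=\infty$. Use the conditional Hölder inequality with $\frac1q=\frac1r+\frac2s$, and then Hölder's inequality with $\frac1r+\frac1s\le\frac12$. This gives
$$\|U-V\|_{\rho,U}\le C2^{-l}\|Z\|_{L^r}\|\theta^{2/s}\|_{L^s}\le C2^{-l}(2^{ld}/N)^{1/s}.$$
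The same argument bounds $\|U-V\|_{\rho,V}$.

Choose $K$ with $2^{Kd}\le N<2^{(K+1)d}$. Coupling within the cells of level $K$ gives $\mathbb EW_2(\rho_K,\rho)^2\le C4^{-K}$. By Lemma B.1(a), and since $s\neq d$,
$$\big(\mathbb E\,\mathcal W(\rho,f)^2\big)^{1/2}\le C2^{-K}+CN^{-1/s}\sum_{l<K}2^{l(d/s-1)}\le C\varepsilon.\qquad∎$$

### Estimate for one interaction

Write $\gamma_{m,\ell}$ for the Gaussian law with mean $m$ and covariance $\ell^2\mathsf I_d$, where $\ell\ge0$. The point of the next lemma is that an $L^q$ norm controls $W_2$.

**Lemma B.3.** *Fix $(m,\ell)$. Let $(m',\ell')$ be random with $0\le\ell'\le\ell$ and $|m'-m|\le\ell$, and put $\varrho=|m'-m|+|\ell'-\ell|$. Then*
$$W_2(\gamma_{m,\ell},\mathbb E\gamma_{m',\ell'})\le C\|\varrho\|_{L^q}.$$

*Proof.* Let $\lambda=\|\varrho\|_{L^q}$. We may assume $\lambda>0$, and then $(m,\ell)=(0,1)$ by scaling. Take $\zeta\sim\gamma$ independent of $(m',\ell')$, and set
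$$\zeta_t=tm'+(1-t+t\ell')\zeta,\qquad\text{so that}\qquad|\dot\zeta_t|\le\varrho(1+|\zeta|).$$
For $q=2$ the coupling $(\zeta_0,\zeta_1)$ suffices. For $q<2$, put $\tau=\min\{1,(\lambda/\varrho)^{1-q/2}\}$. Then
$$\mathbb E|\zeta_1-\zeta_{1-\tau}|^2\le C\,\mathbb E[\tau^2\varrho^2]\le C\lambda^{2-q}\,\mathbb E\varrho^q=C\lambda^2 .$$

It remains to compare the laws of $\zeta_0$ and $\zeta_{1-\tau}$. Condition on $(m',\ell')$, and for $t<1$ let $\Lambda_t$ be the density of $\zeta_t$ with respect to $\gamma$. Since $|\zeta_t|\le1+|\zeta|$, we have $\Lambda_t(\zeta_t)\le(1-t)^{-d}e^{|\zeta|+1/2}$. If $\int|\nabla\varphi|^2d\gamma\le1$, the Cauchy–Schwarz inequality gives
$$\mathbb E_\zeta\Big|\frac d{dt}\varphi(\zeta_t)\Big|\le\varrho\,\Big(\mathbb E_\zeta\frac{|\nabla\varphi(\zeta_t)|^2}{\Lambda_t(\zeta_t)}\Big)^{1/2}\Big(\mathbb E_\zeta\big[(1+|\zeta|)^2\Lambda_t(\zeta_t)\big]\Big)^{1/2}\le C\varrho\,(1-t)^{-d/2}.$$
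Put $\beta=2(q-1)/(2-q)\ge0$. The condition $q>2d/(d+2)$ is equivalent to $\beta-d/2>-1$. Hence, when $\tau<1$,
$$\int_\tau^1t^{-d/2}dt\le\tau^{-\beta}\int_0^1t^{\beta-d/2}dt=C(\varrho/\lambda)^{q-1}.$$
Therefore $|\mathbb E\varphi(\zeta_{1-\tau})-\mathbb E\varphi(\zeta_0)|\le C\lambda^{1-q}\,\mathbb E\varrho^q=C\lambda$. Peyre's inequality completes the proof. ∎

**Lemma B.4.** *Let $x\in\mathbb R^d$ and $w>\mathcal W(\mu,\nu)$. There are random variables $\omega\sim\mu\otimes\gamma$, $\omega'\sim\nu\otimes\gamma$, $\kappa$ and $\chi$ such that $\Gamma(x;\omega)-\Gamma(x;\omega')=\kappa+\chi$ and*
$$\|\kappa\|_\omega+\|\kappa\|_{\omega'}\le Chw,\qquad|\mathbb E\chi|\le Chw,\qquad\mathbb E|\chi|^2\le Chw^2.$$

*Proof.* Choose a coupling $(U,V)\sim\pi$ of cost at most $w$. Put $\mathsf c(u)=\mathbb E(|U-V|^q\mid U=u)^{1/q}$, so that $\int\mathsf c^2d\mu\le w^2$. With partner $u$, the increment has law $G_u=\gamma_{m_u,\ell_u}$, where $m_u=h\,b(x,u)$ and $\ell_u=\sqrt h\,|D(x,u)|$. We split $\pi$ according to the set
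$$F=\{(u,v):\ \max(\ell_u,\ell_v)\le Lh|u-v|\}.$$

*Pairs in $F$.* Take $\omega=(U,\zeta)$ and $\omega'=(V,\zeta)$ with an independent $\zeta\sim\gamma$, and set $\chi=0$. Then $|\kappa|\le Lh|U-V|(1+2|\zeta|)$.

*Pairs outside $F$.* Here we set $\kappa=0$. The two laws of the increments on this part are
$$\Sigma=\int_{F^c}G_u\,d\pi,\qquad\Sigma'=\int_{F^c}G_v\,d\pi .$$
Let $G_{uv}$ be whichever of $G_u,G_v$ has the smaller variance, with $G_v$ in case of a tie. Put $\bar\Sigma=\int_{F^c}G_{uv}\,d\pi$.

Fix $u$ with $\theta(u):=\mathbb P(F^c\mid U=u)>0$, and draw $v$ conditionally on $U=u$ and on $F^c$. If $G_{uv}\ne G_u$, then $\ell_v\le\ell_u$ and $|m_u-m_v|\le Lh|u-v|<\ell_u$. So Lemma B.3 applies to $G_u$ and the mixture of the $G_{uv}$, with
$$\varrho\le\min\big(2L\sqrt h\,|u-v|,\ 2\ell_u\big).$$
If $\theta(u)\ge\frac12$, the first bound gives $\|\varrho\|_{L^q}\le4L\sqrt h\,\mathsf c(u)$. If $\theta(u)<\frac12$, then $\ell_u\le Lh|u-V|$ with probability at least $\frac12$ given $U=u$. Hence $\ell_u\le2Lh\,\mathsf c(u)$, and the second bound gives the same conclusion.

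Integrating in $u$ and using convexity of $W_2^2$, we get $W_2(\Sigma,\bar\Sigma)^2\le Chw^2$. Conditioning on $V$ instead gives $W_2(\Sigma',\bar\Sigma)^2\le Chw^2$. Now couple $\Sigma$ and $\Sigma'$ optimally, and draw $\omega,\omega'$ from their conditional laws on this part, given the increments. Then $\mathbb E|\chi|^2\le Chw^2$.

The two parts together have the required marginals. Since $\kappa$ vanishes on the second part,
$$\mathbb E\big(|\kappa|^q\mid\omega=(u,\xi)\big)\le\big(Lh(1+2|\xi|)\,\mathsf c(u)\big)^q.$$
Thus $\|\kappa\|_\omega\le Chw$, and likewise for $\omega'$. Finally, $|\mathbb E\chi|\le|\mathbb E(m_U-m_V)|+\mathbb E|\kappa|\le Chw$. ∎

### Estimate for random matchings

Let $\mathcal F_l$ be generated by $(j_k,\xi^k)_{k<l}$. We call nonnegative $(\mathcal F_l)$-martingales $(m_i^l)_{k\le l\le n}$, $i=1,\dots,N$, *agentwise* if each $m_i^{l+1}$ is measurable with respect to $\mathcal F_l$ and $(j_l(i),\xi_i^l)$. Their sum satisfies an inequality of von Bahr–Esseen type, as if they were independent.

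**Lemma B.5.** *For agentwise martingales, $S^l=\sum_im_i^l$ satisfies*
$$\mathbb E\big((S^n-S^k)^2\mid\mathcal F_k\big)\le4\sum_i\mathbb E\big((m_i^n)^2\mid\mathcal F_k\big),\tag{B.2}$$
$$\mathbb E(S^n-S^k)_+^p\le C\sum_i\mathbb E(m_i^n)^p.\tag{B.3}$$

*Proof.* We first show that, for one step and functions $H_i=H_i(j(i),\xi_i)$,
$$\operatorname{Var}\sum_iH_i\le4\sum_i\operatorname{Var}H_i.\tag{B.4}$$
Given $j$, the $H_i$ are independent. By the law of total variance it suffices to treat centered functions $g_i(j(i))$. Put $g_i(i)=0$ and $Y=\sum_{i,a}g_i(a)^2$, so that the sum of the variances is $Y/(N-1)$. For $i\ne i'$, separating the case $j(i)=i'$ gives
$$\mathbb E\big[g_i(j(i))\,g_{i'}(j(i'))\big]=\frac{g_i(i')g_{i'}(i)}{N-1}+\frac{g_i(i')g_{i'}(i)-\sum_ag_i(a)g_{i'}(a)}{(N-1)(N-3)}.$$
Moreover,
$$\sum_{i\ne i'}g_i(i')g_{i'}(i)\le Y,\qquad-\sum_{i\ne i'}\sum_ag_i(a)g_{i'}(a)=Y-\sum_a\Big(\sum_ig_i(a)\Big)^2\le Y.$$
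So the covariances add up to at most $3Y/(N-1)$, which proves (B.4). Summing (B.4) over the steps gives (B.2).

Inequality (B.3) is trivial for $p=1$ and follows from (B.2) for $p=2$. Let $1<p<2$ and $t>0$. The function $\psi_t(x)=2\int_0^x(y\wedge t)\,dy$ satisfies
$$\psi_t(x)\le\min(x^2,2tx),\qquad\psi_t(x)-\psi_t(y)-\psi_t'(y)(x-y)\ge(x\wedge t-y\wedge t)^2.$$
Put $J=\sum_{l=k}^{n-1}\sum_i\big[m_i^{l+1}\wedge t-\mathbb E(m_i^{l+1}\wedge t\mid\mathcal F_l)\big]$. By (B.4) and the martingale property,
$$\mathbb EJ^2\le4\sum_{l,i}\mathbb E(m_i^{l+1}\wedge t-m_i^l\wedge t)^2\le4\sum_i\mathbb E\psi_t(m_i^n).$$
Each $m_i^l\wedge t$ is a supermartingale, so $\sum_i(m_i^n\wedge t)\le S^k+J$. Consequently,
$$\mathbb P(S^n-S^k>t)\le\sum_i\mathbb P(m_i^n>t)+\mathbb P(J>t)\le5t^{-2}\sum_i\mathbb E\psi_t(m_i^n).$$
Multiply by $pt^{p-1}$ and integrate, using $\int_0^\infty t^{p-3}\min(x^2,2tx)\,dt=Cx^p$. ∎

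### Intermediate trajectories

As in [7, 11], we attach to each agent a process driven by the kinetic law. Put
$$w_k=\varepsilon+\big(\mathbb E\,\mathcal W(\mu^k,f^k)^2\big)^{1/2}.$$
Let $\mu_i^k$ be the empirical measure of the agents other than $i$. Since $\mu^k=(1-\frac1N)\mu_i^k+\frac1N\delta_{x_i^k}$, (2.2) gives $\mathbb EW_2(\mu_i^k,\mu^k)^2\le C/N$. Hence $\mathbb E\,\mathcal W(\mu_i^k,f^k)^2\le Cw_k^2$.

Let $\upsilon_i^k,\upsilon_i^*$ be independent uniform variables, independent of $\mathcal F_M$. Let $\mathcal G_k$ be generated by $\mathcal F_k$ and all $\upsilon_i^l$ with $l<k$. Apply Lemma B.4 with
$$x=x_i^k,\qquad \mu=\mu_i^k,\qquad \nu=f^k,\qquad w=\mathcal W(\mu_i^k,f^k)+\varepsilon.$$
Given $\mathcal G_k$, the pair $(x^k_{j_k(i)},\xi_i^k)$ has law $\mu_i^k\otimes\gamma$, and we take it as $\omega$. We then use $\upsilon_i^k$ to draw $(\omega',\kappa,\chi)=:(\omega_i^k,\kappa_i^k,\chi_i^k)$ from the conditional law given $\omega$.

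To make this choice measurable in $X^k$, apply the lemma to the states rounded to the grid $N^{-1}\mathbb Z^d$, which leaves countably many cases. The resulting error in $\Gamma$ has conditional mean $O(h/N)$ and second moment $O(h/N^2)$, and we include it in $\chi_i^k$.

By construction, $\omega_i^k\sim f^k\otimes\gamma$ is $\mathcal G_{k+1}$-measurable and independent of $\mathcal G_k$. Moreover,
$$\|\kappa_i^k\|_{\mathcal F_{k+1}}+\|\kappa_i^k\|_{\mathcal G_k,\omega_i^k}\le Chw_k,\qquad\|\mathbb E(\chi_i^k\mid\mathcal G_k)\|_{L^2}\le Chw_k,\qquad\mathbb E|\chi_i^k|^2\le Chw_k^2.\tag{B.5}$$
The first line below is (2.1). The other two define processes starting from $x_i^0$:
$$\begin{aligned}x_i^{k+1}&=\Pi\big(x_i^k+\Gamma(x_i^k;\omega_i^k)+\kappa_i^k+\chi_i^k\big),\\ z_i^{k+1}&=\Pi\big(z_i^k+\Gamma(z_i^k;\omega_i^k)+\kappa_i^k\big),\\ y_i^{k+1}&=\Pi\big(y_i^k+\Gamma(y_i^k;\omega_i^k)\big).\end{aligned}$$
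By induction, $\frac1N\sum_i\operatorname{Law}(y_i^k)=f^k$.

**Estimate for $x-z$.** For $\mathcal G_k$-measurable $u,u'$, the difference $\Gamma(u;\omega_i^k)-\Gamma(u';\omega_i^k)$ has conditional mean at most $Lh|u-u'|$ in norm. Its conditional second moment is at most $Ch|u-u'|^2$. Expanding the square and using (B.5), we get
$$\mathbb E|x_i^{k+1}-z_i^{k+1}|^2\le(1+Ch)\,\mathbb E|x_i^k-z_i^k|^2+Chw_k^2.$$
Hence
$$\mathbb E|x_i^n-z_i^n|^2\le C\sum_{k<n}hw_k^2.\tag{B.6}$$

**Estimate for $z-y$.** Fix $n\le M$. Let $\Phi_i^k$ be the flow of the $y_i$-recursion from time $k$ to time $n$. Telescoping gives
$$z_i^n-y_i^n=\sum_{k<n}B_i^k,\qquad B_i^k=\Phi_i^{k+1}(z_i^{k+1})-\Phi_i^k(z_i^k).$$
The two terms of $B_i^k$ are images under $\Phi_i^{k+1}$ of $\mathcal G_{k+1}$-measurable points at distance at most $|\kappa_i^k|$. The same expansion therefore gives $\mathbb E(|B_i^k|^2\mid\mathcal G_{k+1})\le C|\kappa_i^k|^2$.

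Write $f=f^n$. Chevallier's theorem, applied to the image of $f$ under $\Psi$, gives $f=\frac1N\sum_{a=1}^Nf_a$. Each probability measure $f_a$ is carried by a set whose image under $\Psi$ has diameter at most $Ca^{-1/d}$. Using $\upsilon_i^*$, give agent $i$ the label $A_i=a$ with probability $\frac1N\frac{df_a}{df}(y_i^n)$.

We apply Lemma B.1(c) twice with $\mathcal G=\mathcal G_{k+1}$. First take $\mathcal A=\mathcal F_{k+1}$, with $\mathcal H$ generated by $(j_l,\xi^l)_{k<l<n}$. Then take $\mathcal A$ generated by $\mathcal G_k$ and $\omega_i^k$, with $\mathcal H$ generated by $(\omega_i^l)_{k<l<n}$ and $\upsilon_i^*$. In the second case $A_i$ is $\mathcal A\vee\mathcal H$-measurable. By (3.1) and (B.5),
$$\|B_i^k\|_{\mathcal F_n}+\|B_i^k\|_{\mathcal F_k,A_i}\le Chw_k.\tag{B.7}$$

### Coupling at time $n$

Define
$$o_{i,a}^l=\mathbb P(A_i=a\mid\mathcal F_l),\qquad O_a^l=\sum_io_{i,a}^l,$$
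and, for a fixed $k<n$,
$$m_{i,a}^l=\mathbb E\big(|B_i^k|^q\mathbf 1_{A_i=a}\mid\mathcal F_l\big),\qquad S_a^l=\sum_im_{i,a}^l.$$

The martingales $m_{i,a}$ are agentwise for $l\ge k$. Indeed, $|B_i^k|^q\mathbf 1_{A_i=a}$ is a deterministic function of $\kappa_i^0,\dots,\kappa_i^k$, of $\omega_i^0,\dots,\omega_i^{n-1}$ and of $\upsilon_i^*$. Conditioning on $\mathcal G_{l+1}$ integrates out $\omega_i^{l+1},\dots,\omega_i^{n-1},\upsilon_i^*$ against a deterministic law. The result depends on step $l$ only through $(j_l(i),\xi_i^l,\upsilon_i^l)$. Conditioning on $\mathcal F_{l+1}$ then integrates out the variables $\upsilon$. In the same way, bounded nonnegative functions of $A_i$ give agentwise martingales for all $l\ge0$.

Put $\rho=\frac1{2N}\sum_a(1+O_a^n)f_a$. Clearly $\rho\ge f/2$. Since $\mathbb EO_a^n=1$, we have $\mathbb E\rho=f$. Also
$$\rho(Q)=\tfrac12f(Q)+\frac1{2N}\sum_i\mathbb E\big(f_{A_i}(Q)\mid\mathcal F_n\big).$$
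The summands lie in $[0,1]$ and their means add up to $Nf(Q)$. So (B.2) gives $\operatorname{Var}\rho(Q)\le f(Q)/N$, and Lemma B.2 yields
$$\mathbb E\,\mathcal W(\rho,f)^2\le C\varepsilon^2.\tag{B.8}$$

We now couple $\frac12(\mu^n+f)$ with $\rho$. Take a fair coin and a uniform index $I$, independent of everything else.

- On heads (the event $H$), set $U=x_I^n$ and $A=A_I$, and draw $V\sim f_A$ with fresh randomness.
- On tails, draw $A$ uniformly and then $U=V\sim f_A$.

Given $\mathcal F_n$, we have $U\sim\frac12(\mu^n+f)$ and $V\sim\rho$. Moreover,
$$U-V=\mathbf 1_H(x_I^n-z_I^n)+\mathbf 1_H(y_I^n-V)+\sum_{k<n}\mathbf 1_HB_I^k.\tag{B.9}$$
We must bound each term in $\|\cdot\|_{\mathcal F_n,U}$ and in $\|\cdot\|_{\mathcal F_n,V}$.

**The first two terms.** By (3.1), bounds in $L^2$ suffice. The first term is bounded by (B.6). For the second, condition only on $H$. Then $A$ is uniform, and given $A=a$ both $y_I^n$ and $V$ have law $f_a$. By (B.1), (2.2) and Hölder's inequality,
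$$\|\mathbf 1_H(y_I^n-V)\|_{L^2}\le C\Big(\frac1N\sum_{a=1}^Na^{-s/d}\Big)^{1/s}\le C\varepsilon.$$

**The sum, conditioned on $U$.** On $H$, the point $U$ is determined by $\mathcal F_n$ and $I$. Conditioning also on the coin and on $I$, and using (B.7), we get
$$\|\mathbf 1_HB_I^k\|_{\mathcal F_n,U}^2\le\frac1N\sum_i\|B_i^k\|^2_{\mathcal F_n}\le Ch^2w_k^2.$$

**The sum, conditioned on $V$.** Given $\mathcal F_n$ and $A$, the point $V$ is independent of $\mathbf 1_HB_I^k$. Also $\mathbb P(A=a\mid\mathcal F_n)=(1+O_a^n)/(2N)$. Therefore
$$\|\mathbf 1_HB_I^k\|^2_{\mathcal F_n,V}\le\|\mathbf 1_HB_I^k\|^2_{\mathcal F_n,A}=\frac1{2N}\sum_a\mathbb E\big[(S_a^n)^p(1+O_a^n)^{1-p}\big]\le\frac{T_1+T_2}N,$$
where
$$T_1=\sum_a\mathbb E(S_a^n-S_a^k)_+^p,\qquad T_2=\sum_a\mathbb E\big[(S_a^k)^p(1+O_a^n)^{1-p}\big].$$
By (B.3),
$$T_1\le C\sum_i\mathbb E\Big(\sum_am_{i,a}^n\Big)^p=C\sum_i\|B_i^k\|_{\mathcal F_n}^2.$$

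For $T_2$, note that $m_{i,a}^k=0$ whenever $o_{i,a}^k=0$; such terms are omitted. By (B.2), $\operatorname{Var}(O_a^n\mid\mathcal F_k)\le4O_a^k$. Chebyshev's inequality gives
$$\mathbb E\Big(\frac1{1+O_a^n}\,\Big|\,\mathcal F_k\Big)\le\frac2{O_a^k}+\mathbb P\big(O_a^n\le\tfrac12O_a^k\mid\mathcal F_k\big)\le\frac{18}{O_a^k}.$$
Apply Jensen's inequality with $0\le p-1\le1$, and then Hölder's inequality in $i$:
$$T_2\le18\sum_a\mathbb E\big[(S_a^k)^p(O_a^k)^{1-p}\big]\le18\sum_{i,a}\mathbb E\big[(m_{i,a}^k)^p(o_{i,a}^k)^{1-p}\big]=18\sum_i\|B_i^k\|^2_{\mathcal F_k,A_i}.$$
By (B.7), we conclude that $\|\mathbf 1_HB_I^k\|_{\mathcal F_n,V}\le Chw_k$.

**Conclusion.** Inserting these bounds in (B.9) gives
$$\Big(\mathbb E\,\mathcal W\big(\tfrac12(\mu^n+f),\rho\big)^2\Big)^{1/2}\le C\varepsilon+C\Big(\sum_{k<n}hw_k^2\Big)^{1/2}+C\sum_{k<n}hw_k.$$
Combine this with (B.8) and Lemma B.1(a),(b). Since $nh\le T$, we obtain
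$$w_n^2\le C\varepsilon^2+C\sum_{k<n}hw_k^2.$$
The discrete Grönwall lemma gives $w_n\le C\varepsilon$ for all $n\le M$. ∎

## References

[1] G. Albi, A. Alla, E. Calzola. Discovery of interaction and diffusion kernels in particle-to-mean-field multi-agent systems. arXiv:2603.15927.

[2] M. Bongini, M. Fornasier, M. Hansen, M. Maggioni. Inferring interaction rules from observations of evolutive systems I: the variational approach. *Math. Models Methods Appl. Sci.* 27 (2017).

[3] G. Borghi, L. Pareschi. Wasserstein convergence rates for stochastic particle approximation of Boltzmann models. arXiv:2504.10091.

[4] J. A. Carrillo, G. Estrada-Rodriguez, L. Mikolas, S. Tang. Sparse identification of nonlocal interaction kernels in nonlinear gradient flow equations via partial inversion. arXiv:2402.06355.

[5] J. A. Carrillo, R. Huang, L. Li. Quantitative convergence of the spherical Brownian motion collisional particle system for the Maxwellian Landau equation. arXiv:2611.28663.

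[6] J. Chevallier. Uniform decomposition of probability measures: quantization, classification, rate of convergence. arXiv:1801.02871.

[7] R. Cortez, J. Fontbona. Quantitative propagation of chaos for generalized Kac particle systems. *Ann. Appl. Probab.* 26 (2016).

[8] E. S. Daus, M. Fellner, A. Jüngel. Random-batch method for multi-species stochastic interacting particle systems. arXiv:2109.01897.

[9] S. Dereich, M. Scheutzow, R. Schottstedt. Constructive quantization: approximation by empirical measures. *Ann. Inst. Henri Poincaré Probab. Stat.* 49 (2013).

[10] N. Fournier, A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Related Fields* 162 (2015).

[11] N. Fournier, S. Mischler. Rate of convergence of the Nanbu particle system for hard potentials and Maxwell molecules. *Ann. Probab.* 44 (2016).

[12] N. Gozlan, C. Roberto, P.-M. Samson, P. Tetali. Kantorovich duality for general transport costs and applications. *J. Funct. Anal.* 273 (2017).

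[13] J. Hu, Y. Yang, L. Chen, Z. Zhang. Random batch method for system with signal-dependent diffusion: convergence rate and solution behavior. arXiv:2612.48871.

[14] Z. Huang, S. Jin, L. Li. Mean field error estimate of the random batch method for large interacting particle system. arXiv:2403.08336.

[15] S. Jin, L. Li, J.-G. Liu. Random batch methods (RBM) for interacting particle systems. *J. Comput. Phys.* 400 (2020).

[16] F. Lu, M. Maggioni, S. Tang. Learning interaction kernels in heterogeneous systems of agents from multiple trajectories. arXiv:1910.04832.

[17] K. Marton. A measure concentration inequality for contracting Markov chains. *Geom. Funct. Anal.* 6 (1996).

[18] R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localisation of Wasserstein distance. arXiv:1104.4631.

[19] G. Toscani. Kinetic models of opinion formation. *Commun. Math. Sci.* 4 (2006).
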